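# A randomized super-memory gradient projection method of strongly sub-feasible directions whose bounded iterates almost surely have finite length under linear independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Jian, Zeng and Tang proved that their generalized super-memory gradient projection method converges to a KKT point under four hypotheses: the functions are $C^1$, a linear independence condition holds everywhere, the iterates are bounded, and one accumulation point is isolated. We add a randomized safeguard to the method, remove the last hypothesis, and strengthen the conclusion. Our results are: (i) under the other three hypotheses, almost surely $\sum_k\|x^{k+1}-x^k\|<\infty$ and the limit is a KKT point, with no Kurdyka–Łojasiewicz inequality, convexity or Lipschitz gradient; (ii) given a cube $[-R,R]^n$ containing the feasible level set and a Lipschitz bound for the functions on the doubled cube, the expected length from the first feasible iterate is at most $144n^{3/2}R$, and the order $n^{3/2}$ is optimal among globally convergent methods that use local information; (iii) the safeguard can be made deterministic for $n\le2$, whereas for $n\ge3$ every deterministic method of that kind has infinite length on some $C^\infty$ box-constrained problem. When the safeguard acts, its cost is exponential in $n$.

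*Keywords:* Inequality constraints; Generalized gradient projection; Strongly sub-feasible directions; Strong convergence; Finite length; Randomization

## 1. Introduction

The subject of this paper is the problem

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j\in J=\{1,\dots,m\},
$$

with continuously differentiable functions on $\mathbb R^n$. Its feasible set is written $X$, and $\|\cdot\|$ is the Euclidean norm.

Gradient projection goes back to Rosen [1]. Jian, Zeng and Tang [2] combined a generalized projection with a super-memory term built from the last $t$ gradients and directions. Their method is strongly sub-feasible: it may start anywhere, and a constraint that is once satisfied stays satisfied. Under Assumptions A1 and A2 below, all its accumulation points are KKT points [2, Theorem 3.1]. Their main result [2, Theorem 4.1] is strong convergence, meaning convergence of the whole sequence, provided that the sequence is bounded and has an isolated accumulation point.

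Descent alone does not give strong convergence. For smooth functions, bounded gradient trajectories [3] and bounded gradient iterates [4] may fail to converge. Much work therefore replaces isolation by structural assumptions, and obtains the stronger *finite length* property

$$
\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty. \tag{1.1}
$$

One such assumption is a Kurdyka–Łojasiewicz inequality [3,5]. In this way Bolte and Pauwels [6] treat nonlinear constraints with semi-algebraic or definable data, Lipschitz gradients and a qualification condition. Another is convexity or quasiconvexity, under which the length of a gradient trajectory is at most a dimension-dependent multiple of its diameter [7,8].

For general smooth problems, recent feasible direction methods [9] and trapping methods [10,11] bound the work needed to reach a prescribed residual. These results do not give (1.1) for a sequence tending to an exact KKT point. Nor can (1.1) be obtained by thinning a convergent sequence as it is generated, since the distance to the limit is unknown.

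We show that (1.1) needs no structural assumption if the method may use random choices. We know of no earlier result of this kind, even without constraints. Under Assumptions A1 and A2, the safeguarded method has the following features:

- it starts anywhere, is strongly sub-feasible, and never increases $f$ once it is feasible;
- if its iterates are bounded, they become feasible in finitely many steps and almost surely converge to a KKT point with finite length;
- given a Lipschitz bound and a cube containing the feasible level set, its expected length from the first feasible iterate is $O(n)$ times the diameter of the cube, and this order is optimal;
- it has a deterministic version for $n\le2$, while for $n\ge3$ randomization is necessary.

Several ingredients are borrowed. The projection step is that of [2]. Forcing feasibility with a fractional power of the violation is familiar from strongly sub-feasible methods such as [12]. Sampling a cut and descending below it is the "cut and flow" idea of Bubeck and Mikulincer [10], and our exclusion test comes from Lipschitz optimization [13]. The random selection rule is in the spirit of recursive algorithms for metrical task systems [14]; for nested convex sets, the Steiner point plays a similar role [15]. The lower bounds use a resisting oracle [16].

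Section 2 presents the algorithm. Section 3 treats its accumulation points, Section 4 proves finite length, and Section 5 gives the lower bounds.

## 2. Description of algorithm

Fix $\delta>0$ and put

$$
\psi(x)=\max\{0;\,g_j(x),\,j\in J\},\qquad
H_j(x)=\begin{cases}-g_j(x),&g_j(x)\le0,\\ \psi(x)-g_j(x),&g_j(x)>0.\end{cases}
$$

The working set is $I(x)=\{j:H_j(x)\le\delta\}$. This is the constant choice of thresholds allowed in [2, Remark 5]. The following two assumptions are those of [2], and they are in force throughout.

**Assumption A1.** The functions $f$ and $g_j$, $j\in J$, are of class $C^1$.

**Assumption A2.** At every $x\in\mathbb R^n$, the gradients $\nabla g_j(x)$ with $H_j(x)=0$ are linearly independent.

Let $E$ be the identity matrix and $e$ the vector of ones. Omitting the argument $x$, define

$$
N=(\nabla g_j,\ j\in I),\qquad H=\operatorname{diag}(H_j,\ j\in I),\qquad M=N^TN+H,
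$$

$$
B=M^{-1}N^T,\qquad P=E-NB,\qquad u=-B\nabla f .
$$

The matrix $M$ is positive definite by A2. If $I$ is empty, then $P=E$ and all terms containing $B$ vanish. The matrix $P$ is symmetric, and direct multiplication gives

$$
N^TP=HB,\qquad N^TB^T=E-HM^{-1},\qquad z^TPz=\|Pz\|^2+(Bz)^THBz. \tag{2.1}
$$

For $\gamma\in(0,1)$ and $\xi>0$, the control function and direction of [2] are

$$
\rho=\frac{\gamma\|P\nabla f\|^2+\omega+\psi}{1+|u^Te|},\qquad \omega=\sum_{j\in I}\max\{-u_j,\,u_jH_j\},
$$

$$
d=\rho^\xi\big(P(-\nabla f+w)+B^Tv\big),\qquad
v_j=\begin{cases}-1-\rho,&u_j<0,\\ H_j-\rho,&u_j\ge0.\end{cases}
$$

The memory term $w$ is a linear combination of the last $t$ gradients and directions. It may be chosen by any deterministic rule with $\|w\|\le(1-\gamma)\|P\nabla f\|$. The intervals in [2, (2.14)] guarantee this bound.

Let $\mu,\theta\in(0,1)$. A *projection step* replaces $x$ by $x+\lambda d$, where $\lambda$ is the first of $1,\theta,\theta^2,\dots$ such that

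$$
\begin{aligned}
g_j(x+\lambda d)&\le\psi(x)-\mu\lambda\rho^{\xi+1}&&\text{if }g_j(x)>0,\\
g_j(x+\lambda d)&\le0&&\text{if }g_j(x)\le0,\\
f(x+\lambda d)&\le f(x)+\mu\lambda\nabla f(x)^Td&&\text{if }x\in X.
\end{aligned}\tag{2.2}
$$

We also use the restoration map

$$
r(z,a)=z-\frac{a\,B(z)^Te}{\max\{1,\|B(z)^Te\|\}},\qquad a>0,
$$

which moves $z$ by at most $a$. The next two lemmas are mostly uniform versions of estimates in [2].

**Lemma 2.1.** *For each compact set $K$ there is $\kappa\ge1$ such that, for all $x\in K$ and all admissible $w$, the norms of $u$, $B^Te$ and $d$ are at most $\kappa$, and*

$$
\nabla f^Td\le\rho^\xi(\psi-\rho),\qquad
\nabla g_j^Td\le\kappa H_j-\rho^{\xi+1},\qquad
\nabla g_j^TB^Te\ge1-\kappa H_j\qquad(j\in J). \tag{2.3}
$$

**Proof.** Suppose that $M^{-1}$ is unbounded on $K$. Then there are points $z^i\to z$ and unit vectors $y^i\to y$ with $(y^i)^TM(z^i)y^i\to0$. We may assume that the working set and the set of violated constraints do not depend on $i$.

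In the limit, $\sum_jy_j\nabla g_j(z)=0$. If $y_j\ne0$, then $H_j(z^i)\to0$. Hence $g_j(z)\in\{0,\psi(z)\}$, that is, $H_j(z)=0$. This contradicts A2. So $M^{-1}$ is bounded on $K$, and so are $B,P,u,\rho,v,w$ and $d$.

By (2.1), $\nabla f^TP(-\nabla f+w)\le-\gamma\|P\nabla f\|^2$. Also $\nabla f^TB^Tv=-\omega+\rho\,u^Te$. Adding these and using the definition of $\rho$ gives the first inequality. Next,

$$
N^Td=\rho^\xi\big(v+H[B(-\nabla f+w)-M^{-1}v]\big),\qquad N^TB^Te=e-HM^{-1}e .
$$

Since $v_j\le H_j-\rho$, the other two inequalities follow for $j\in I$. For $j\notin I$ we have $H_j>\delta$, so they hold after enlarging $\kappa$. ∎

**Lemma 2.2.**

1. *If $z^i\to z$ and $\rho(z^i)\to0$, then $z$ is a KKT point.*
2. *For each compact $K$ and $\epsilon>0$ there is $\bar\lambda\in(0,1)$ such that (2.2) holds whenever $x\in K$, $\rho(x)\ge\epsilon$ and $0<\lambda\le\bar\lambda$.*
3. *If $\{z^i\}$ is bounded, $0<a_i\to0$ and $\psi(z^i)/a_i\to0$, then $r(z^i,a_i)\in X$ for all large $i$.*

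**Proof.** (1) Since $u$ is bounded, the quantities $\psi$, $\omega$ and $P\nabla f=\nabla f+Nu$ tend to zero. Extend $u$ by zeros and take an accumulation point $u^*$. Then $z\in X$ and $\nabla f(z)+\sum_ju_j^*\nabla g_j(z)=0$. From $\omega\to0$ we get $u^*\ge0$, and $u_j^*=0$ whenever $g_j(z)<0$.

(2) The gradients are uniformly continuous on compact sets. For $\lambda\le1/\kappa$, (2.3) therefore gives, with a uniform remainder,

$$
g_j(x+\lambda d)\le g_j(x)+H_j(x)-\lambda\rho^{\xi+1}+o(\lambda).
$$

Here $g_j+H_j$ equals $0$ for a satisfied constraint and $\psi$ for a violated one. For $x\in X$ we also have

$$
f(x+\lambda d)-f(x)-\mu\lambda\nabla f^Td\le-(1-\mu)\lambda\rho^{\xi+1}+o(\lambda).
$$

The assertion follows from $\rho\ge\epsilon$.

(3) In the same way, the last inequality of (2.3) gives $g_j(r(z^i,a_i))\le\psi(z^i)-a_i/\kappa+o(a_i)$ for large $i$. The right side is eventually negative. ∎

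We now describe the safeguard. Let $Q$ be a closed axis-parallel cube of diameter $D$. Halving its sides gives $2^n$ *children*. Repeating this $i$ times gives the subcubes of *depth* $i$, of diameter $h_i=2^{-i}D$.

The *wall* $\Gamma(Q)$ is the union of the $n$ sections of $Q$ through its center parallel to its facets. A *cell of order $i$* is a subcube of depth $i$ that meets the wall. A cell $C$ of order $i$ has a center $z(C)$ and a *probe*

$$
y(C)=r(z(C),a_i),\qquad a_i=2^{-i/2}D .
$$

Given a Lipschitz estimate $L$, we call $C$ *alive at level $c$* if

$$
\max\{f(z(C))-c,\ \psi(z(C))\}\le Lh_i. \tag{2.4}
$$

One cell is chosen from a nonempty family $\mathcal A_i$ of cells of order $i$ by one of the following rules. The random rule is used unless we say otherwise.

**Random rule.** Each subcube $C$ carries an independent exponential random variable $\tau_C$ of mean one, called its *clock*. The same clocks are used for all $i$. At depth $i$, put $W_i(C)=1$ for $C\in\mathcal A_i$ and $W_i(C)=0$ otherwise. At smaller depths, put

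$$
W_i(C)=\Big(2^{-n}\sum_{C'\text{ child of }C}W_i(C')\Big)^{3/4}. \tag{2.5}
$$

Starting from $Q$, pass repeatedly to the child $C'$ of positive weight that minimizes $\tau_{C'}/W_i(C')$, until depth $i$ is reached.

**Deterministic rule ($n\le2$).** Fix a path of length at most $3D$ with image $\Gamma(Q)$, which is a point or a cross. Take the first point of the path that lies in a member of $\mathcal A_i$, and select such a member.

**Algorithm**

*Parameters:* $\gamma,\mu,\theta\in(0,1)$; $\xi,\delta,R_0,L_0>0$; the memory length $t$.

*Data:* any $x=x^0\in\mathbb R^n$. The algorithm stops whenever $\rho(x)=0$.

**Step 0. (Reach feasibility)** Set $R=R_0$ and $L=L_0$. While $x\notin X$, move to $r(x,\sqrt{\psi(x)})$ if this point is feasible, and otherwise make a projection step.

**Step 1. (Start an epoch)** While $\|x\|_\infty>R$, double $R$. Set $Q=Q_0=[-2R,2R]^n$.

**Step 2. (Projection steps)** Let $D=\operatorname{diam}Q$. Make projection steps until the next one would leave $Q$ or bring the length travelled in this execution of Step 2 above $D$. Discard that step.

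**Step 3. (Search the wall)** Set $b=x$ and $c_0=f(x)$, and take new independent clocks. For $i=1,2,\dots$ perform the following *stage*.

- **(a)** Compute $d$ at $x$, and let $\lambda_0$ be the largest $\lambda\le1$ with $x+\lambda d\in Q$. Run the line search (2.2) over $\lambda_0,\lambda_0\theta,\dots$. If the resulting point has a smaller objective value than $b$, it replaces $b$. The iterate $x$ does not move.
- **(b)** Evaluate the functions at the centers and probes of all cells of order $i$. A probe in $X\cap Q$ with a smaller objective value than $b$ replaces $b$. Let $c_i$ be the minimum of $c_{i-1}$ and the values of $f$ at the probes in $X\cap Q$.
- **(c)** If no cell of order $i$ is alive at level $f(b)$, move to $b$, replace $Q$ by a child containing $b$, and go to Step 2.
- **(d)** Select a cell $C$ from the family $\mathcal A_i$ of cells of order $i$ alive at level $c_i$. Move to $y(C)$ if $y(C)\in X\cap Q$ and $f(y(C))<f(x)$.

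**Restarts.** After every evaluation in Steps 2 and 3, the following tests take precedence.

- **(R1)** If the evaluated point $y$ satisfies $y\in X$, $f(y)<f(x)$ and $\|y\|_\infty>R$, move to $y$ and go to Step 1.
- **(R2)** If a center $z$ and a point $y\in Q_0$, both evaluated in this epoch, satisfy $\max\{|f(y)-f(z)|,|\psi(y)-\psi(z)|\}>L\|y-z\|$, double $L$ and go to Step 1.

The sequence $\{x^k\}$ records $x$ after every move and every stage. If the algorithm stops, the last point is a KKT point by Lemma 2.2(1), and we continue the sequence as a constant.

**Remark 1.** We have $f(b)\le f(x)$ throughout Step 3, and $f(b)\le c_i$ after (b). Hence $\mathcal A_i$ is nonempty in (d). After Step 0, all iterates are feasible and $f(x^k)$ is nonincreasing. Together with (2.2), this makes the method strongly sub-feasible.

**Remark 2.** If the projection steps from the first feasible point have finite total length, and $R_0$ is large enough, Step 3 is never entered. When it is entered, stage $i$ examines up to $2n\,2^{(n-1)i}$ cells. We make no claim of practical efficiency for large $n$.

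**Lemma 2.3.** *Let $\bar f$ be the value of $f(x)$ when $Q$ becomes the current cube, and let $\Sigma=\partial Q\setminus\partial Q_0$. There is $\eta>0$ such that, as long as no restart occurs, every point $y\in Q$ evaluated in the epoch satisfies*

$$
\operatorname{dist}(y,\Sigma)\le\eta\quad\Longrightarrow\quad\max\{f(y)-\bar f,\ \psi(y)\}\ge L\eta. \tag{2.6}
$$

*Moreover, the iterates remain in $Q$ at distance at least $\min\{\eta,R\}$ from $\partial Q$. In particular, $\lambda_0>0$ and the algorithm is well defined.*

**Proof.** The set $\Sigma$ lies in the union of the walls of the earlier cubes of the epoch. Suppose that one of them was left in (c) at a stage with cell diameter $h$. The level $f(b)$ used there was at least $\bar f$, so every center $z$ of that stage satisfies $\max\{f(z)-\bar f,\psi(z)\}>Lh$.

A point $y$ within $h/4$ of that wall is within $3h/4$ of such a center. Since (R2) does not apply, $\max\{f(y)-\bar f,\psi(y)\}>Lh/4$. Take for $\eta$ the least of these numbers $h/4$, or $\eta=R$ if $Q=Q_0$.

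Every new point to which the iterate moves was, when evaluated, feasible and strictly better than the iterate of that time. Since (R1) does not apply, the iterates stay in $[-R,R]^n$. They stay in $Q$ by construction, and (2.6) keeps them away from $\Sigma$. The line searches terminate by Lemma 2.2(2). ∎

## 3. Global convergence analysis

This section does not depend on how the cell in (d) is selected.

**Lemma 3.1.** *If $\{x^k\}$ is bounded, then Step 0 is finite and there are finitely many epochs.*

**Proof.** Suppose that Step 0 is infinite. Then $\psi(x^k)$ decreases. If its limit were positive, $\rho(x^k)$ would be bounded away from zero. By Lemma 2.2(2), each step would then reduce $\psi$ by a fixed amount, which is impossible. So $\psi(x^k)\to0$. Lemma 2.2(3) now shows that the restoration point is eventually feasible, a contradiction.

Each use of (R1) at least doubles $R$, so boundedness allows only finitely many. Once $Q_0$ is fixed, (R2) can apply only while $L$ is below a common Lipschitz constant of $f$ and $\psi$ on $Q_0$. ∎

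**Lemma 3.2.** *If an execution of Step 3 never ends, then $\lim f(x)=\lim f(b)$ along it.*

**Proof.** Write $f_x$, $f_b$ and $c_\infty$ for the limits of $f(x)$, $f(b)$ and $c_i$. They exist by monotonicity and compactness of $Q$, and $f_b\le f_x$.

Consider any cells $C_i$ of order $i$ that are alive at levels tending to some $c\le\bar f$. Along a subsequence their centers converge to a point $z$, with $f(z)\le c$. Their probes converge to $z$ as well. Since $\psi(z(C_i))\le Lh_i=o(a_i)$, the probes are eventually feasible by Lemma 2.2(3). By (2.4) and (2.6), $z\notin\Sigma$. There are thus two possibilities:

- $z\in\partial Q_0$. Then $f_x\le f(z)\le c$, because (R1) never applies.
- $z\in\operatorname{int}Q$. Then the probes of the subsequence eventually lie in $X\cap Q$.

First apply this to cells alive at level $f(b)$, which exist at every stage by (c). It gives $f_x\le f_b$ or $c_\infty\le f_b$. Then apply it to the selected cells. In view of (d), both possibilities give $f_x\le c_\infty$. Hence $f_x\le f_b$. ∎

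**Theorem 3.1.** *Suppose that A1 and A2 hold and $\{x^k\}$ is bounded. Then $x^k\in X$ for all large $k$, and every accumulation point is a KKT point of (P).*

**Proof.** We may assume that the algorithm does not stop. By Lemma 3.1, the iterates become feasible and there is a last epoch.

Suppose that an accumulation point $x^*$ is not a KKT point. By Lemma 2.2(1), $\rho\ge\epsilon>0$ on a compact neighborhood $U$ of $x^*$. Take $\bar\lambda$ from Lemma 2.2(2). At points of $U\cap X$ we have $\nabla f^Td\le-\epsilon^{\xi+1}$. There are three cases.

*Case I: an execution of Step 2 never ends.* Infinitely many steps start in $U$, and each reduces $f$ by at least $\mu\theta\bar\lambda\epsilon^{\xi+1}$. This is impossible.

*Case II: an execution of Step 3 never ends.* By Lemmas 2.1 and 2.3, $\lambda_0$ is bounded away from zero. Whenever $x\in U$, the step size found in (a) is at least $\min\{\lambda_0,\theta\bar\lambda\}$. So $f(x)-f(b)$ exceeds a fixed positive number at infinitely many stages, contrary to Lemma 3.2.

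*Case III: the cube is replaced infinitely often.* The cubes shrink to $x^*$ and eventually lie in $U$. On $U\cap X$, the inequality $\|\nabla f\|\,\|d\|\ge\epsilon^{\xi+1}$ bounds $\|d\|$ away from zero. For a small enough cube, $\lambda_0\le D/\|d\|\le\bar\lambda<1$.

The point $x+\lambda_0d$ evaluated in (a) then lies on $\partial Q$, is feasible, and is strictly better than $x$. It cannot lie in $\Sigma$, by (2.6). It cannot lie on $\partial Q_0$, since (R1) does not apply. This is a contradiction. ∎

## 4. Strong convergence

We first show that the selected cell moves little, however the families $\mathcal A_i$ shrink.

**Lemma 4.1.** *Let $\mathcal A_1,\mathcal A_2,\dots$ be a finite or infinite sequence of nonempty families of cells of orders $1,2,\dots$, fixed independently of the clocks. Suppose that the parent of each member of $\mathcal A_{i+1}$ belongs to $\mathcal A_i$. Then the centers $z^i$ of the selected cells satisfy*

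$$
\mathbb E\sum_i\|z^{i+1}-z^i\|\le10nD .
$$

*For $n\le2$ and the deterministic rule, the same bound holds without expectation.*

**Proof.** At depth $i$, nestedness gives $W_{i+1}\le W_i\le1$. By (2.5), this also holds at all smaller depths. Every nonzero weight is at least $8^{-n}$, by induction, because $(2^{-n}8^{-n})^{3/4}=8^{-n}$.

For a subcube $C$ of depth at most $i$ with $W_i(C)>0$, put $\Delta_i(C)=1-W_{i+1}(C)/W_i(C)$. Then

$$
\sum_i\Delta_i(Q)\le\sum_i\ln\frac{W_i(Q)}{W_{i+1}(Q)}\le3n\ln2. \tag{4.1}
$$

Fix $i$, and let $Q=C^0\supset C^1\supset\dots\supset C^i$ be the cubes visited by the $i$th selection. From a cube $C$ of depth less than $i$, this selection passes to a child $C'$ with probability $W_i(C')/\sum_{C''}W_i(C'')$, where the sum is over the children of $C$. The corresponding mean of $\Delta_i(C')$ is

$$
\bar\Delta_i(C)=1-\frac{\sum_{C'}W_{i+1}(C')}{\sum_{C'}W_i(C')}.
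$$

By (2.5) and concavity,

$$
\Delta_i(C)=1-(1-\bar\Delta_i(C))^{3/4}\ge\tfrac34\bar\Delta_i(C).
$$

Clocks of different depths are independent, so induction on $l$ gives

$$
\mathbb E\,\bar\Delta_i(C^l)=\mathbb E\,\Delta_i(C^{l+1})\le(4/3)^{l+1}\Delta_i(Q),\qquad0\le l<i. \tag{4.2}
$$

Condition on selections $i$ and $i+1$ both visiting $C$. This event is independent of the clocks of the children of $C$. Both selections pass to a child $C'$ with $W_{i+1}(C')>0$ if

$$
\frac{\tau_{C'}}{W_{i+1}(C')}<\frac{\tau_{C''}}{W_i(C'')}\quad\text{for all other children }C'' .
$$

The probability of this is

$$
\frac{W_{i+1}(C')}{W_{i+1}(C')+\sum_{C''\ne C'}W_i(C'')}\ge\frac{W_{i+1}(C')}{\sum_{C''}W_i(C'')}.
$$

Summing over $C'$, we see that the selections separate at $C$ with conditional probability at most $\bar\Delta_i(C)$.

If they separate at a cube of depth $l<i$, then $\|z^{i+1}-z^i\|\le2^{-l}D$. If they agree down to depth $i$, the distance is at most $2^{-i}D$. By (4.2),

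$$
\mathbb E\|z^{i+1}-z^i\|\le2^{-i}D+D\Delta_i(Q)\sum_{l\ge0}2^{-l}(4/3)^{l+1}=2^{-i}D+4D\Delta_i(Q).
$$

By (4.1), the sum over $i$ is at most $(1+12n\ln2)D\le10nD$.

For the deterministic rule, the union of the members of $\mathcal A_i$ decreases with $i$. The first covered point therefore only advances along the fixed path. It lies within $h_i/2$ of $z^i$, so the sum is at most $3D+\sum_ih_i\le4D$. ∎

**Lemma 4.2.** *Conditionally on the history up to the end of its Step 1, the expected length travelled in an epoch is at most $144n^{3/2}R$. A final move made by (R1) is not counted.*

**Proof.** Condition on the history up to the start of an execution of Step 3. This fixes $Q$, $L$ and $c_0$. The centers, probes, levels $c_i$ and families $\mathcal A_i$ are then defined for all $i$, whether or not stage $i$ is reached. They do not depend on the new clocks, because the points found in (a) affect $b$ but not $c_i$.

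Suppose that a selection is made at stage $i+1$. The center of any $C\in\mathcal A_{i+1}$ is at distance $h_i/4$ from the center $z$ of its parent. Since (R2) has not applied and $c_{i+1}\le c_i$,

$$
\max\{f(z)-c_i,\ \psi(z)\}\le Lh_{i+1}+Lh_i/4\le Lh_i .
$$

So the parent belongs to $\mathcal A_i$. Thus all selections actually made belong to the longest initial segment of $(\mathcal A_i)$ whose families are nonempty and nested. This segment is independent of the clocks, and Lemma 4.1 applies to it.

During the search, the iterate visits a subsequence of the selected probes and possibly ends at $b$. The first move and the move to $b$ cost at most $D$ each. The other moves cost at most

$$
\sum_i\|z^{i+1}-z^i\|+2\sum_{i\ge1}a_i\le\sum_i\|z^{i+1}-z^i\|+5D .
$$

Step 2 costs at most $D$. The expected length for one cube is therefore at most $(10n+8)D\le18nD$. The diameters start at $4\sqrt nR$ and are halved each time, which gives the bound. ∎

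**Theorem 4.1.** *Suppose that A1 and A2 hold.*

1. *With probability one, if $\{x^k\}$ is bounded, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k$ converges to a KKT point of (P).*
2. *Suppose that Step 0 ends at $x^{\bar k}$ and that $\{y\in X:f(y)\le f(x^{\bar k})\}\subset[-R_0,R_0]^n$. Let $\ell\ge0$ be an integer such that $f$ and $\psi$ are $2^\ell L_0$-Lipschitz on $[-2R_0,2R_0]^n$. Then*
$$
\mathbb E\sum_{k\ge\bar k}\|x^{k+1}-x^k\|\le144(\ell+1)\,n^{3/2}R_0 .
$$
3. *If $n\le2$ and the deterministic rule is used, both statements hold without probability or expectation.*

**Proof.** (1) By Lemma 4.2, almost surely every epoch has finite length. If the sequence is bounded, Lemma 3.1 shows that Step 0 is finite and that there are finitely many epochs and restarts. Hence (1.1) holds and the sequence converges. Its limit is a KKT point by Theorem 3.1.

(2) Rule (R1) never applies, so $R=R_0$ throughout. Rule (R2) applies at most $\ell$ times. Add the bounds of Lemma 4.2 for at most $\ell+1$ epochs.

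(3) Use the deterministic part of Lemma 4.1 in the same arguments. ∎

Part (1) keeps the smoothness, independence and boundedness hypotheses of [2, Theorem 4.1]. It drops the isolated accumulation point and concludes finite length in place of convergence.

## 5. Lower bounds

In this section $n\ge3$. We show that neither the random choices nor the order $n^{3/2}$ can be avoided.

Fix a convex $\varphi\in C^\infty(\mathbb R)$, $\varphi\ge0$, that vanishes exactly on $[-1,1]$ and satisfies $|\varphi'|\le1/n$. A *box* is a product $K=\prod_p[o_p-r_p,o_p+r_p]$ with all $r_p>0$. Put

$$
q_K(x)=\sum_p\varphi\big((x_p-o_p)/r_p\big).
$$

This function is smooth and convex, and its set of minimizers is $K$.

Let $K_*=[-2,2]^n$. Let $\mathcal F$ be the class of $f\in C^\infty(\mathbb R^n)$ with $\|\nabla f\|\le1$ and $f=q_{K_*}$ outside $(-3,3)^n$. Consider

$$
\min f(x)\quad\text{s.t.}\quad\pm x_p-4\le0,\quad p=1,\dots,n,\qquad f\in\mathcal F. \tag{5.1}
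$$

These problems satisfy A1 and A2. On the boundary of the feasible cube, $\partial_pf$ has the sign of $x_p$ whenever $|x_p|=4$. So the KKT points are exactly the critical points of $f$.

A *method using local information* produces at time $k$ a query point and an iterate $x^k$. Both depend only on a random seed, measurably, and on the germs of $f$ at the earlier query points. Thus derivatives of all orders and unlimited computation are allowed. Iterates may be repeated, so any number of queries may precede a move.

We call the method *globally convergent* if, for each $f\in\mathcal F$, the distance from $x^k$ to the set of KKT points tends to zero almost surely. Fix such a method.

A *state* is a quadruple $(F,\Phi,K,O)$ with these properties:

- $F\in\mathcal F$, $\Phi$ is a smooth diffeomorphism of $\mathbb R^n$, and $K$ is a box;
- the critical set of $F$ is $\Phi(K)$, and $F\circ\Phi$ is convex on a convex neighborhood of $K$;
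- $O$ is open and $\Phi(K)\subset O\subset(-3,3)^n$.

The initial state is $(q_{K_*},\mathrm{id},K_*,(-3,3)^n)$. A state $(F',\Phi',K',O')$ *refines* $(F,\Phi,K,O)$ if $O'\subset O$ and $F'-F\in C_c^\infty(O)$. A function $f\in\mathcal F$ is *compatible* with $(F,\Phi,K,O)$ if $f=F$ outside $O$.

**Lemma 5.1.** *Let $(F,\Phi,K,O)$ be a state, $K'\subset K$ a box, and $O'$ an open set with $\Phi(K')\subset O'\subset O$. If $\sup\|\nabla F\|<1$, there is a refinement $(F',\Phi,K',O')$ with $F'-F$ arbitrarily small in any given $C^j$ norm.*

**Proof.** Choose $\chi\in C_c^\infty(\Phi^{-1}(O))$ equal to one on a convex open neighborhood $V$ of $K$ on which $F\circ\Phi$ is convex. Define $F'\circ\Phi=F\circ\Phi+\alpha\chi q_{K'}$ with $\alpha>0$.

On $V$ this function is convex and has $K'$ as its set of minimizers. On the compact set $\operatorname{supp}\chi\setminus V$, the gradient of $F\circ\Phi$ is bounded away from zero. So every small $\alpha$ works. ∎

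All functions below are obtained from the initial one by this lemma. Along any chain of refinements, we require the $j$th added function to have all partial derivatives of order at most $j$ bounded by $2^{-j-1}/n$. Since $\|\nabla q_{K_*}\|\le1/2$, the gradient condition of the lemma then always holds. Every infinite chain converges in $C^\infty$ to a member of $\mathcal F$ compatible with all its states.

The next lemma lets the method approach the critical set without querying it.

**Lemma 5.2.** *Let $(F,\Phi,T\times S,O)$ be a state, where $T$ is an interval and $S\subset\mathbb R^{n-1}$ is a box. There are a refinement $(F',\Phi,T\times S',O')$ with $S'\subset S$, an arbitrarily large time $k$, and an event of probability at least $7/8$ with the following property. On this event, $x^k$ lies in $O$ and is the same for all functions compatible with the refinement.*

**Proof.** Starting from the given state, we construct states $(F_j,\Phi,T\times S_j,O_j)$, $j\ge0$. Let $Y_j$ be the $j$th query when the method is run on $F_{j-1}$.

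Choose $2^{j+4}$ disjoint boxes in $S_{j-1}$. For one of them, say $S^*$, the closed set $Z_j=\Phi(\mathbb R\times S^*)$ contains $Y_j$ with probability at most $2^{-j-4}$. Take a box $S_j\subset\operatorname{int}S^*$, put $O_j=O_{j-1}\cap\operatorname{int}Z_j$, and obtain $F_j$ from Lemma 5.1.

The event $\mathcal E=\{Y_j\notin Z_j\text{ for all }j\ge1\}$ has probability at least $15/16$. We claim that, on $\mathcal E$, every $f$ compatible with state $j$ produces the queries $Y_1,\dots,Y_{j+1}$ and the same iterate $x^{j+1}$ as $F_j$.

This is clear for $j=0$. For $j\ge1$, both $f$ and $F_j$ are compatible with state $j-1$, so by induction both produce $Y_1,\dots,Y_j$. These points lie outside $\overline{O_j}$, where the germs of $f$ and $F_j$ agree. The next query and iterate therefore agree too.

The limit $F_\infty$ is compatible with all these states. Its gradient equals $\nabla F$ outside $O$, so its critical set is a compact subset of $O$. By global convergence, for every large $k$ the iterate $x^k$ for $F_\infty$ lies in $O$ with probability at least $15/16$. Intersect this event with $\mathcal E$ and take state $k-1$. ∎

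We now bend the critical set along a graph. Graphs are finite and have straight edges, which may cross. Distances to a graph refer to the union of its vertices and edges.

**Lemma 5.3.** *Let $(F,\Phi,K,O)$ be a state, $G$ a connected graph in $\Phi(\operatorname{int}K)$, and $\epsilon>0$. To each chain $G=G_0\supseteq\dots\supseteq G_j$ of nonempty connected subgraphs one can attach a state, a time $k_j$, a random point $\zeta_j$ and an event $\mathcal E_j$ of probability at least $7/8$, such that:*

1. *along a chain, the states are successive refinements of the given one, the times increase, and $k_0$ is as large as desired;*
2. *on $\mathcal E_j$ we have $\operatorname{dist}(\zeta_j,G_j)<\epsilon$, and $x^{k_j}=\zeta_j$ for every function compatible with the attached state.*

**Proof.** For each connected subgraph $G'$ we define a path $\pi(G')$ in $G'$ on a nondegenerate compact interval. For a single vertex it is constant. Otherwise it runs through the paths $\pi(G'')$ of all proper connected subgraphs $G''$ of $G'$ in turn, joined by paths in $G'$.

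Let $\pi=\pi(G)$, defined on $T_0$. By construction, each chain determines nested nondegenerate intervals $T_0\supseteq T_1\supseteq\cdots$ with $\pi(T_j)\subset G_j$, where $T_j$ depends only on $G_0,\dots,G_j$. After an affine change of parameter, $T_0\times\{y_0\}\subset\operatorname{int}K$ for some $y_0\in\mathbb R^{n-1}$.

We use two standard facts about a connected open set $\Omega\subset\mathbb R^n$ with $n\ge3$ [17, Chapters 2 and 8]. Every continuous map of a compact interval into $\Omega$ is a uniform limit of smooth embeddings. Any two such embeddings differ by a smooth diffeomorphism with compact support in $\Omega$.

Apply these facts with $\Omega=\Phi(\operatorname{int}K)$. They give a diffeomorphism $\Psi$, supported in $\Omega$, with $\|\Psi(\Phi(s,y_0))-\pi(s)\|<\epsilon$ on $T_0$. Since $F$ is constant on $\Omega$, replacing $\Phi$ by $\Psi\circ\Phi$ again gives a state. For a small box $S$ around $y_0$ we then have $T_0\times S\subset K$ and

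$$
\|\Phi(s,y)-\pi(s)\|<\epsilon\qquad\text{on }T_0\times S .
$$

Once $G_j$ is given, use Lemma 5.1 to shrink the box to $T_j\times S$, with the current cross-section $S$. At the same time, intersect $O$ with the open $\epsilon$-neighborhood of $G_j$. Then apply Lemma 5.2. It supplies the state, $k_j$ and $\mathcal E_j$, and we let $\zeta_j$ be the iterate $x^{k_j}$ for the function of that state. ∎

**Theorem 5.1.** *Let $n\ge3$, and consider a method that uses local information and is globally convergent on the problems (5.1).*

1. *If the method is deterministic, then $\sum_k\|x^{k+1}-x^k\|=\infty$ for some $f\in\mathcal F$.*
2. *In every case, there is $f\in\mathcal F$ with*
$$
\mathbb E\sum_k\|x^{k+1}-x^k\|\ge\frac{\sqrt n}{64}\Big\lfloor\frac n{64}\Big\rfloor .
$$

**Proof.** (1) All events in Lemma 5.3 are now certain. Given a state, choose a three-dimensional cube of some side $a>0$ in $\Phi(\operatorname{int}K)$. Take an even integer $\nu\ge16/a$. Let $G$ be a $\nu\times\nu\times\nu$ grid graph of spacing $\sigma=a/\nu$ in this cube, and let $\epsilon=\sigma/4$. Call one grid direction vertical.

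We choose a chain adaptively, starting with $G_0=G$. Suppose that $\zeta_0,\dots,\zeta_{j-1}$ are known, with $j\le\nu^2/4$. Call a full line of the grid *clean* if its distance from each of these points is at least $\sigma/2$.

One point spoils at most one line of each direction, and it spoils horizontal lines in at most one layer. Hence at most $\nu^2/4$ vertical lines are spoiled, and some horizontal layer has at most $\nu/4$ spoiled rows and at most $\nu/4$ spoiled columns. The clean rows and columns of this layer form a connected set that meets all but at most $\nu^2/16$ vertical lines.

So one component of the union of the clean lines contains more than half of all vertical lines. Call it $G_j$. It shares a vertical line with $G_{j-1}$, and the union of the clean lines decreases with $j$. Therefore $G_j\subseteq G_{j-1}$.

The point $\zeta_j$ is within $\sigma/4$ of $G_j$, while $\zeta_{j-1}$ is at distance at least $\sigma/2$ from $G_j$. For every function compatible with the last state, the length travelled between the times $k_0$ and $k_{\nu^2/4}$ is thus at least

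$$
\frac{\nu^2}4\cdot\frac\sigma4=\frac{a\nu}{16}\ge1 .
$$

The box of the last state still has nonempty interior. So the construction can be repeated indefinitely, on disjoint time intervals. The limit function is compatible with all the states, and the method has infinite length on it.

(2) Put $\ell=\lfloor n/64\rfloor$, and assume $\ell\ge1$. For independent uniform vectors $p,p'\in\{-1,1\}^n$, Hoeffding's inequality gives $\Pr(|p^Tp'|>n/4)\le2e^{-n/32}$. Since $4^\ell e^{-n/32}<1$, there is a set $V_0\subset\{-1,1\}^n$ of $2^\ell$ vectors with $|p^Tp'|\le n/4$ for all distinct $p,p'\in V_0$.

For $j<\ell$, let $V_{j+1}$ be a uniformly random half of $V_j$, chosen independently of the seed. Let $G_j$ be the complete graph on $V_j$. Apply Lemma 5.3 to the initial state with $\epsilon=\sqrt n/32$, and let $f$ be the function attached to the whole chain.

Fix $j<\ell$, and let $p\in V_j$ maximize $p^T\zeta_j$, with ties broken in a fixed order. Every point of an edge has inner product at least $n/2-n/8=3n/8$ with its nearer endpoint. Hence $p^T\zeta_j\ge3n/8-\epsilon\sqrt n$ on $\mathcal E_j$.

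The vector $p$ depends only on the seed and $V_0,\dots,V_j$, so $p\notin V_{j+1}$ with probability $1/2$. In that case $p^Ty\le n/4$ for all $y\in G_{j+1}$, and so $p^T\zeta_{j+1}\le n/4+\epsilon\sqrt n$ on $\mathcal E_{j+1}$. With probability at least $1/2-1/8-1/8=1/4$, it follows that

$$
\|x^{k_{j+1}}-x^{k_j}\|\ge\frac{\sqrt n}8-2\epsilon=\frac{\sqrt n}{16}.
$$

The length, averaged over the seed and the chain, is therefore at least $\ell\sqrt n/64$. Some chain attains at least this average. ∎

**Remark 3.** Started at $x^0=0$, the method of [2] with any deterministic parameter rule satisfying the assumptions there is globally convergent on (5.1), by [2, Theorem 3.1]. Theorem 5.1(1) shows that for $n\ge3$ neither it nor any deterministic modification using local information can satisfy Theorem 4.1(1). On the other hand, with $x^0=0$, $R_0=4$ and $L_0=1$, our algorithm has expected length at most $576n^{3/2}$ on every problem (5.1). The least possible worst-case expected length of a globally convergent method on this class is therefore $\Theta(n^{3/2})$ as $n\to\infty$.
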